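# Turnpike Times and Stability Radii in Optimal Control Problems with Polynomial Data

Claude

*Autonomous unpublished manuscript*

In this paper we ask how soon a singleton turnpike is reached and how large a perturbation it withstands. For nonconcave discrete-time problems with an interior turnpike, Zaslavski proved by compactness that the time is finite and the admissible perturbation is positive. We show that for polynomial objective functions on polyhedral state spaces there are three regimes, separated by the degree. In degree two the turnpike is always exponential, and in degree three both quantities obey power bounds. In degree four there is no general bound at all, and the turnpike property is not even semidecidable. We also construct globally asymptotically stable polynomial vector fields which attract arbitrarily slowly. They yield arbitrarily slow turnpikes for real-analytic objective functions that are strictly concave in the next state.

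## 1 Preliminaries and Main Results

We use the framework of [18, Chap. 2]. Let $X\subset R^n$ be compact, let $\Omega\subset X\times X$ be closed, and let $v:X\times X\to R^1$ be bounded and upper semicontinuous. The Euclidean norm is denoted by $|\cdot|$ and the supremum norm by $\|\cdot\|$. Put $B(x,r)=\{y\in X:|y-x|\le r\}$. A sequence $\{x_t\}$ is a *program* if $(x_t,x_{t+1})\in\Omega$ for all $t$.

We consider three assumptions on a point $\bar x\in X$.

**(A1)** The point $(\bar x,\bar x)$ is interior to $\Omega$ relative to $X\times X$, and $v$ is continuous there.

**(A2)** The sums $\sum_{t=0}^{T-1}[v(x_t,x_{t+1})-v(\bar x,\bar x)]$ are bounded above, uniformly over all $T$ and all programs.

**(A3)** Every infinite program for which these sums are bounded converges to $\bar x$.

Fix natural numbers $l_1,l_2$ and numbers $0<\bar\lambda<\bar r<1$ with $B(\bar x,\bar r)^2\subset\Omega$. Let $\mathcal E(\delta)$ consist of the subsets of $X\times X$ which contain $B(\bar x,\bar\lambda)^2$ and lie within distance $\delta$ of $\Omega$ in the sum metric.

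We call $\{x_t\}_{t=0}^T$ a *$\delta$-solution* if there are sets $\Omega_t\in\mathcal E(\delta)$ and functions $u_t$ with $\|u_t-v\|\le\delta$ such that:

- $(x_t,x_{t+1})\in\Omega_t$ for all $t<T$;
- under these constraints $x_0$ can be joined to $\bar x$ on $[0,l_1]$, and $\bar x$ can be joined to $x_T$ on $[T-l_2,T]$;
- $\sum_t u_t(x_t,x_{t+1})$ is within $\delta$ of its supremum under the same constraints and end points.

Our starting point is the following part of [18, Theorem 2.2].

**Theorem A** *Assume (A1)–(A3) and let $\epsilon>0$. There are $\delta>0$ and an integer $L>l_1+l_2$ such that every $\delta$-solution with $T>2L$ satisfies*
$$|x_t-\bar x|\le\epsilon,\qquad t=L,\dots,T-L.\tag{1.1}$$
*If $x_0=x_T=\bar x$, the inequality holds for all $t=0,\dots,T$.*

We call a pair $(\delta,L)$ *$\epsilon$-admissible* if it guarantees (1.1). Thus $L$ is a turnpike time and $\delta$ is a stability radius. Any application of Theorem A, such as the choice of a planning horizon, needs their dependence on $\epsilon$.

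Exponential estimates are known under further hypotheses, such as hyperbolicity or invertibility conditions on the optimality system [16, 19], or quantitative strict dissipativity [4, 8]. See [17] for a survey. For polynomial data one might expect a Łojasiewicz inequality to give power bounds with no further hypothesis. The next two theorems show exactly up to which degree this is true.

**Theorem 1.1** *Assume (A1)–(A3). Suppose that near $\bar x$ the set $X$ coincides with a finite union of polyhedra, and that near $(\bar x,\bar x)$ the function $v$ coincides with a polynomial of degree at most $m\in\{2,3\}$. Then there is $C>0$, depending on the problem, such that for every $\epsilon\in(0,1/2)$ the following pair is $\epsilon$-admissible:*
$$\delta=\epsilon^2/C,\quad L=\lceil C\log(1/\epsilon)\rceil\qquad\text{if }m=2,$$
$$\delta=\epsilon^{9/2}/C,\quad L=\lceil C\epsilon^{-3/2}\rceil\qquad\text{if }m=3.$$

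Neither concavity nor nondegeneracy is assumed. The exponents for $m=3$ are not claimed to be optimal, but a power is unavoidable. Indeed, let $X=[0,1]$, $\Omega=X\times X$ and $v(x,y)=-(x-y)^2-x^3$. Staying at $2\epsilon$ for $T$ steps loses $8\epsilon^3T$, while passing from $2\epsilon$ to $[0,\epsilon]$ loses at least $\epsilon^2/T$. Hence $L$ is at least of order $\epsilon^{-1/2}$.

**Theorem 1.2** *Let $F:[1,\infty)\to[1,\infty)$ be any nondecreasing function, $X=[-1,1]^8$ and $\Omega=X\times X$. There is a real polynomial $v$ of degree four, satisfying (A1)–(A3) with $\bar x=0$, such that for all sufficiently small $\epsilon>0$ every $\epsilon$-admissible pair satisfies*
$$L\ge F(1/\epsilon),\qquad \delta\le 1/F(1/\epsilon).\tag{1.2}$$

The bound on $L$ comes from exact solutions of the unperturbed problem. The bound on $\delta$ comes from a time-independent quadratic perturbation of $v$.

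Integer coefficients do not help. Let $\mathrm{Tot}$ be the set of integers $e\ge0$ such that the $e$-th computer program halts on every input. This set is $\Pi_2^0$-complete, so it does not belong to $\Sigma_2^0$ [15].

**Theorem 1.3** *There are a natural number $n$ and a polynomial $v_e(x,y)$ in $(e,x,y)$, with integer coefficients and of degree four in $(x,y)$, such that for $X=[-1,1]^n$, $\Omega=X\times X$ and $\bar x=0$ the following assertions hold.*

1. *For every integer $e\ge0$ the function $v_e$ satisfies (A1) and (A2). It satisfies (A3) if and only if $e\in\mathrm{Tot}$.*
2. *For every computable function $F$ from the natural numbers to themselves there is $e\in\mathrm{Tot}$ such that, for infinitely many $\epsilon=1/j$, every $\epsilon$-admissible pair for $v_e$ satisfies (1.2).*

Turnpike behavior is usually verified by a storage function, and converse theorems provide such functions abstractly [10]. By Theorem 1.3, no system of finite, mechanically checkable certificates covers all quartic problems which satisfy (A3). The same is true of those which violate it.

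## 2 Extensions

The examples above have degenerate mixed second derivatives. In this section we show that slow turnpikes do not depend on this degeneracy. The results concern Lyapunov stability and may be of independent interest.

**Theorem 2.1** *Let $F$ be as in Theorem 1.2. There is a real polynomial vector field $f$ of degree nine on $R^{12}$ with the following properties.*

1. *The origin is globally asymptotically stable.*
2. *For every sufficiently small $\epsilon>0$, some solution of $\dot x=f(x)$ has $|x(0)|=\epsilon$ and $|x(t)|\ge\epsilon$ for $0\le t\le F(1/\epsilon)$.*
3. *Let $\varphi$ be the time-one map, $X=[-1,1]^{12}$, $\Omega=X\times X$ and $v(x,y)=-|y-\varphi(x)|^2$. Then (A1)–(A3) hold with $\bar x=0$, and for all sufficiently small $\epsilon$ every $\epsilon$-admissible pair satisfies (1.2).*

This function $v$ is real-analytic and strictly concave in $y$, and its mixed second derivative is invertible everywhere.

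**Theorem 2.2** *There are a natural number $n$ and an algorithm which assigns to each integer $e\ge0$ a polynomial vector field $f_e$ on $R^n$, with rational coefficients and $f_e(0)=0$, such that the following assertions hold.*

1. *If $e\in\mathrm{Tot}$, the origin is globally asymptotically stable. Otherwise it is Lyapunov stable but not locally asymptotically stable.*
2. *For every computable $F$ as in Theorem 1.3 there is $e\in\mathrm{Tot}$ such that, for infinitely many $j$, some solution has $|x(0)|<1$ and $|x(t)|>1/j$ for $0\le t\le F(j)$.*

The degree of $f_e$ depends on $e$.

The closest earlier work known to us is the following. Stable polynomial systems without local analytic or polynomial Lyapunov functions appear in [3, 1]; an irrational parameter is already used in [3]. Arnold asked whether stability of an equilibrium of a rational polynomial field is decidable [2]. Il'yashenko proved analytic unsolvability of the stability problem [12], and da Costa and Doria obtained undecidability for a larger class of expressions [7]. For piecewise affine maps, undecidability of global stability was deduced from Hooper's theorem in [5], and we follow that idea. Theorem 2.2 implies that asymptotic stability is undecidable for rational polynomial fields. We make no priority claim for that consequence. Our concern is the absence of rates and of certificates.

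## 3 Four Lemmata

From now on $\bar x=0$ and $v(0,0)=0$. For a finitely supported two-sided sequence $\mathbf x=\{x_t\}\subset B(0,\bar\lambda)$ set
$$J(\mathbf x)=-\sum_t v(x_t,x_{t+1}).$$

**Lemma 3.1** *Assume (A1)–(A3). There is a nondecreasing Lipschitz function $\alpha$, with $\alpha(0)=0$ and $\alpha(r)>0$ for $r>0$, such that $J(\mathbf x)\ge\sum_t\alpha(|x_t|)$ for all such sequences.*

*Proof* A program from $0$ to $0$ can be repeated, so by (A2) its total value is nonpositive.

Let $\delta_k\le1$ be given by Theorem A for $\epsilon=2^{-k}$. Let $u=v+\delta_k$ where $|x|>2^{-k}$, and $u=v$ elsewhere. For large $T$, a $\delta_k$-optimal program for $u$ from $0$ to $0$ stays in $B(0,2^{-k})$. The optimal value is therefore at most $\delta_k$, and
$$\delta_k\operatorname{Card}\{t:|x_t|>2^{-k}\}-J(\mathbf x)\le\delta_k.$$
Applying this to many consecutive copies of $\mathbf x$, we may replace the right-hand side by zero. It remains to put $\alpha(r)=\sum_{k\ge1}2^{-k}\delta_k\max\{r-2^{-k},0\}$. Lemma 3.1 is proved.

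A program is called *null* if $v(x_t,x_{t+1})=0$ at every step.

**Lemma 3.2** *Let $X=[-1,1]^n$ and $\Omega=X\times X$, and let $v\le0$ be continuous with $v(0,0)=0$. Then (A1), (A2) and the following assertions hold.*

1. *If the only two-sided null program is zero, then (A3) holds.*
2. *If there is a null program $\{x_t\}_{t=0}^N$, $N\ge1$, with all $|x_t|\ge2\epsilon$, then every $\epsilon$-admissible pair satisfies*
$$L\ge N/2,\qquad\delta\le n\|v\|/(3\epsilon^2N).$$

*Proof* Assumptions (A1) and (A2) are clear. Along a program with bounded sums we have $v(x_t,x_{t+1})\to0$. If it does not converge to zero, some limit of its shifts is a nonzero two-sided null program. This proves assertion 1.

A null program is optimal for its end points, so (1.1) forces $N\le2L$.

Now put $u(x,y)=v(x,y)+\delta|x|^2/n$. Periodic repetition of the given program has mean $u$-value at least $4\delta\epsilon^2/n-\|v\|/N$. By (1.1), optimal programs for $u$ with any end points have mean value at most $\delta\epsilon^2/n+o(1)$ as $T\to\infty$. Comparison gives the bound on $\delta$. Lemma 3.2 is proved.

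In particular, if $\epsilon$ is small, then (1.2) holds as soon as
$$N\ge\epsilon^{-3}F(1/\epsilon).\tag{3.1}$$

**Lemma 3.3** *Let $G$ be a nondecreasing function from $[1,\infty)$ to the natural numbers. There are irrational $\alpha_0,\alpha_1\in(0,1)$ such that for every large $Q$ one can find $i\in\{0,1\}$ and integers $1\le P\le q\le Q$ with*
$$|\alpha_i-P/q|\le\frac1{4qG(Q)}.\tag{3.2}$$

*Proof* Choose powers of two $q_1\ge2,q_2,\dots$ with $q_{k+1}\ge2^kq_k$ and $q_{k+2}\ge8q_kG(q_{k+1})$. Let $\alpha_i$ be the sum of $1/q_k$ over $k\equiv i\pmod2$. Its binary expansion is not eventually periodic. If $q_k\le Q<q_{k+1}$, truncate the series containing $1/q_k$ at that term. The error is at most $2/q_{k+2}$. Lemma 3.3 is proved.

By a *machine* we mean a finite directed graph of locations, together with two stacks holding infinite binary words and finitely many counters holding nonnegative integers. Each edge carries one of the following operations:

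- push a digit $d$ on a stack;
- pop $d$ from a stack, enabled only if the top digit is $d$;
- add $1$, or add a parameter $e$, to a counter;
- subtract $1$ from a counter, enabled only if it is positive;
- test a counter for zero, enabled only if it is zero.

If more than one edge leaves a location, there are exactly two. They are either the two pops for one stack, or the subtraction and the zero test for one counter. A *bounded run* is an infinite execution, from any location and any contents, in which the counters stay bounded.

Note that a sequence of pushes and pops is executable from some initial word provided that each pop which cancels an earlier push carries the same digit. The remaining pops merely prescribe the initial word.

We use Hooper's theorem [11] in the following form. From $(e,k)$ one can compute a Turing machine $M_{e,k}$ which has an infinite computation, from some state and some two-sided infinite tape, if and only if the $e$-th program does not halt on input $k$.

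**Lemma 3.4** *There is a single machine which, with parameter $e$, has a bounded run if and only if $e\notin\mathrm{Tot}$.*

*Proof* Two counters hold an integer $k$ and the number $j$ of a state of $M_{e,k}$. The stacks hold the two halves of the tape in blocks of equal length, and every block is decoded as some tape symbol.

The machine works in rounds. In a round it empties its work counters, loads $e$, $k$ and $j$, and computes the table of $M_{e,k}$ and the block length. A fixed number of counters suffices for this [13]. It then performs one step of $M_{e,k}$ on the stacks and updates $j$, leaving $k$ unchanged. It stops if $j$ is not a state or if no step is defined. Each of these operations is followed by an addition of $1$ to a special counter, the clock. A final loop empties the clock and leads to the next round.

Because of the clock, a bounded run begins infinitely many rounds, wherever it starts. From the first complete round on, it simulates an infinite computation of some $M_{e,k}$. Hence $e\notin\mathrm{Tot}$.

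Conversely, an infinite computation of $M_{e,k}$ gives an infinite execution. The table is finite, so only finitely many different rounds occur and the counters are bounded. Lemma 3.4 is proved.

## 4 Proof of Theorem 1.1

The main point is to improve Lemma 3.1 to the following assertion. There are $r\in(0,\bar\lambda)$ and $\kappa>0$ such that
$$J(\mathbf x)\ge\kappa\sum_t|x_t|^m\quad\text{for all finitely supported }\mathbf x\subset B(0,r).\tag{4.1}$$
Below, $C$ denotes constants depending only on the problem.

*Step 1. Removal of the linear term.* Near zero, $X$ coincides with a finite union $\mathcal K$ of polyhedral cones. For small sequences,
$$J(\mathbf x)=\sum_t[\ell(x_t)+c(x_t,x_{t+1})],\qquad c=c_2+c_3.$$
Here $\ell$ is linear, $c_i$ is homogeneous of degree $i$, and $c_3=0$ if $m=2$. Sequences with one small nonzero term show that $\ell\ge0$ on $\mathcal K$. Set $\mathcal K_0=\{x\in\mathcal K:\ell(x)=0\}$.

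Write $x\in\mathcal K$ as a nonnegative combination of the generators of one of the cones, and delete the generators on which $\ell>0$. This gives $\pi x\in\mathcal K_0$ with $|x-\pi x|\le C\ell(x)$. Since $\nabla c(0,0)=0$, for small $r$ we obtain
$$J(\mathbf x)\ge J(\pi\mathbf x)+\tfrac12\sum_t\ell(x_t),\qquad |x_t|^m\le C\big(|\pi x_t|^m+\ell(x_t)\big).$$
It is therefore enough to prove (4.1) for small sequences in $\mathcal K_0$.

*Step 2. Two storage functions.* In Steps 2 and 3 we rescale the coordinates so that Lemma 3.1 and the formula for $J$ hold on $K_0=\{x\in\mathcal K_0:|x|\le1\}$. For $x\in K_0$ put
$$s(x)=\inf\sum_{t\ge0}[c(x_t,x_{t+1})-\alpha(|x_t|)],\qquad s_2(x)=\inf\sum_{t\ge0}c_2(x_t,x_{t+1}).$$
Both infima are over eventually zero sequences in $K_0$ with $x_0=x$.

By Lemma 3.1, $s(x)\ge-c(0,x)$ and $s(0)=0$. As an infimum of uniformly Lipschitz functions, $s$ is Lipschitz. Dividing $J(\tau\mathbf x)\ge0$ by $\tau^2$ and letting $\tau\to0$ shows that $\sum_tc_2(x_t,x_{t+1})\ge0$ for finitely supported two-sided sequences. Hence $-c_2(0,x)\le s_2(x)\le c_2(x,0)$, and $|s_2(x)|\le C|x|^2$. By definition,
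$$c(x,y)\ge\alpha(|x|)+s(x)-s(y),\qquad c_2(x,y)\ge s_2(x)-s_2(y).\tag{4.2}$$

Let $0<a\le1$ and $x,y\in aK_0$. By homogeneity,
$$c(x,y)=a^mc(x/a,y/a)+(1-a^{m-2})c_2(x,y).$$
Define $U(x,a)=a^ms(x/a)+(1-a^{m-2})s_2(x)$. Then (4.2) gives
$$c(x,y)\ge a^m\alpha(|x|/a)+U(x,a)-U(y,a).\tag{4.3}$$

*Step 3. A slowly varying scale.* Let $\mathbf x\subset\mathcal K_0$ be nonzero and finitely supported, with $|x_t|\le1/2$. For $\theta\in(1/2,1)$ define, as in the tempering construction of Pesin theory,
$$a_t=2\max_i\theta^{|t-i|}|x_i|,\qquad \xi_t=|x_t|/a_t,\qquad I=\{t:\xi_t=1/2\}.$$
Then $a_t\le1$, $\theta\le a_{t+1}/a_t\le\theta^{-1}$, $\xi_t\le1/2$ and $|x_{t+1}|\le a_t$. If $i$ attains the maximum defining $a_t$, then $a_i\le\theta^{-|t-i|}a_t=2|x_i|$, so $i\in I$. Consequently
$$\sum_ta_t^m\le\frac2{1-\theta}\sum_{i\in I}a_i^m.\tag{4.4}$$

The bounds on $s$ and $s_2$ imply
$$|U(x_t,a_t)-U(x_t,a_{t-1})|\le C_0(1-\theta)a_t^m\xi_t,$$
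where $C_0$ does not depend on $\theta$ or $\mathbf x$. Summing (4.3) with $a=a_t$, we get
$$J(\mathbf x)\ge\sum_ta_t^m[\alpha(\xi_t)-C_0(1-\theta)\xi_t].$$

First choose $\eta\in(0,1/2)$ with $2C_0\eta\le\alpha(1/2)/4$. Then choose $\theta$ with $C_0(1-\theta)\le\alpha(\eta)/2$. A term with $\xi_t\ge\eta$ is at least $a_t^m\alpha(\xi_t)/2$. By (4.4), the other terms sum to at least $-2C_0\eta\sum_Ia_i^m$. Thus
$$J(\mathbf x)\ge\frac{\alpha(1/2)}4\sum_{i\in I}a_i^m\ge\frac{\alpha(1/2)(1-\theta)}8\sum_t|x_t|^m.$$
This proves (4.1).

*Step 4. Perturbed solutions.* We conclude by a hole-filling argument. Let $(\delta_0,L_0)$ be $r$-admissible, and consider a $\delta$-solution with $\delta\le\delta_0$. Suppose that
$$|x_\tau|>\epsilon,\qquad L_0+2N\le\tau\le T-L_0-2N.$$

For $0\le k<2N$, replace the states with $|t-\tau|\le k$ by zero. This respects the constraints $\Omega_t$, since $r<\bar\lambda$. By approximate optimality, it increases the total $v$-value by at most $(4k+5)\delta$. Apply (4.1) to the removed block, extended by zeros, and use
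$$|v(x,y)-v(x,0)-v(0,y)|\le C|x||y|.$$
We obtain
$$\kappa\sum_{|t-\tau|\le k}|x_t|^m\le C\big(|x_{\tau-k-1}||x_{\tau-k}|+|x_{\tau+k}||x_{\tau+k+1}|\big)+(4k+5)\delta.$$

Put $S_j=\sum_{|t-\tau|\le2j}|x_t|^m$ and take $k=2j+1$. For $j<N$ this gives
$$S_j\le C_1\big[(S_{j+1}-S_j)^{2/m}+(j+1)\delta\big].$$
Also $S_0>\epsilon^m$ and $S_{j+1}-S_j\le4$. With $\gamma=(2C_1)^{-m/2}$ we conclude that
$$2C_1(j+1)\delta\le S_j\quad\Longrightarrow\quad\gamma S_j^{m/2}\le S_{j+1}-S_j\le4.\tag{4.5}$$

Let $m=2$ and $\delta\le\epsilon^2/C$, where $2C_1(j+1)\le C(1+\gamma)^j$ for all $j$. Induction in (4.5) gives $(1+\gamma)^j\epsilon^2\le S_j\le4/\gamma$ for $j<N$. This is impossible when $N$ is a large multiple of $\log(1/\epsilon)$.

Let $m=3$ and $\delta\le\epsilon^3/(2C_1N)$. Then (4.5) applies for all $j<N$. The sequence passes from level $2^i\epsilon^3$ to twice that level in at most $1+\gamma^{-1}(2^i\epsilon^3)^{-1/2}$ steps. It therefore exceeds $(4/\gamma)^{2/3}$ after $O(\epsilon^{-3/2})$ steps. This contradicts (4.5) when $N$ is a large multiple of $\epsilon^{-3/2}$.

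In both cases $(\delta,L_0+2N)$ is $\epsilon$-admissible. Theorem 1.1 is proved.

## 5 Proofs of Theorems 1.2 and 1.3

*Proof of Theorem 1.2* For $x=(a,b,p,w)\in[-1,1]^4$ write $z=a+ib$. For a real number $\alpha$ define
$$V_\alpha(x,x')=-|z'-e^{2\pi i\alpha}z|^2-(p-a^2)^2-(w^2+pa-b^2)^2.$$
Along a null program, $z$ rotates, $p=a^2$ and $w^2=b^2-a^3$. Thus $z$ must avoid the open cusp $\{b^2<a^3\}$. Conversely, a rotation orbit in the unit disc which avoids the cusp lifts to a null program.

The cusp meets every circle about the origin. Hence for irrational $\alpha$ the only two-sided null program is zero.

Suppose that $|\alpha-P/q|\le1/(4qN)$ and $0<r\le q^{-2}$. Put
$$z_t=r\exp\big(2\pi i(1/(2q)+t\alpha)\big),\qquad t=0,\dots,N.$$
The argument of $z_t$ is at distance at least $\pi/(2q)$ from the multiples of $2\pi$. If $a_t>0$, it follows that $|b_t|\ge r/q$, and so $b_t^2\ge r^3\ge a_t^3$. This orbit therefore avoids the cusp.

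Apply Lemma 3.3 with $G(Q)=\lceil(2Q^2)^3F(2Q^2)\rceil$. Let $v$ be the sum of $V_{\alpha_0}$ and $V_{\alpha_1}$, acting on two separate groups of four variables. By Lemma 3.2, (A1)–(A3) hold.

Given a small $\epsilon$, take $r=2\epsilon$, $Q=r^{-1/2}$ and $N=G(Q)$. Use the above orbit in the group selected by (3.2), and zero in the other group. Since (3.1) holds, Lemma 3.2 yields (1.2). Theorem 1.2 is proved.

*Proof of Theorem 1.3* We encode the machine of Lemma 3.4 by a number $h>0$, which is conserved, and a vector $\zeta\in[0,1]^{n_0}$.

- The location is a coordinate taking finitely many rational values.
- A stack is a coordinate $a$, as in [14]. Pushing $d$ means $a'=(a+2d)/3$, and popping $d$ means $a'=3a-2d$.
- A counter with value $k$ is stored as $b=kh$. Its operations are $b'=b+h$, $b'=b+eh$, $b'=b-h$ and $b'=b=0$.

Coordinates not involved in an operation are unchanged. All coordinates are required to remain in $[0,1]$.

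A bounded run gives an infinite orbit of this relation for every small $h$. Conversely, an infinite orbit with $h>0$ gives a bounded run. Indeed, $\lfloor b/h\rfloor$ serves as the value of a counter. A pop which cancels a push has the same digit, because $[0,1/3]$ and $[2/3,1]$ are disjoint.

Now set $\xi=(h,h\zeta)$. Keep the equation $h'=h$ and multiply the other conditions by $h$. In particular the ranges become $0\le h\zeta_i\le h$. The relation takes the form
$$\bigcup_i\bigcap_j\{g_{ij}(\xi,\xi')\ge0\},$$
where the $g_{ij}$ are polynomials of degree at most two without constant terms. For $h=0$ it contains only $\xi=\xi'=0$. The relation is the zero set of
$$H(\xi,\xi')=\min_i\sum_j\max\{0,-g_{ij}(\xi,\xi')\}.$$

The function $H$ is computed from the $g_{ij}$ by finitely many linear operations and absolute values. Introduce a variable for each intermediate result, and express $y=|y'|$ by the equations $y=s^2$ and $y^2=y'^2$ with a further variable $s$. Then $H=0$ becomes a system of equations $P_k=0$ of degree at most two. After clearing denominators, their coefficients are integer polynomials in $e$. The new variables vanish when $(\xi,\xi')=0$ and are small when $(\xi,\xi')$ is small.

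Let the state $x$ consist of $\xi$ and the new variables, and put $v_e=-\sum_kP_k^2$. If $e\in\mathrm{Tot}$, a two-sided null program has $h=0$ by Lemma 3.4, and hence is zero. If $e\notin\mathrm{Tot}$, there is an infinite null program in the cube with constant $h>0$, which violates (A3). Together with Lemma 3.2 this proves assertion 1.

Let $A(e,j)$ be the statement that $v_e$ has a null program of length $j^3F(j)$ with all $|x_t|\ge2/j$. It is decidable, by Tarski's decision procedure for the real field. If $e\notin\mathrm{Tot}$, it holds for all large $j$. Suppose that for each $e\in\mathrm{Tot}$ it holds for only finitely many $j$. Then
$$e\in\mathrm{Tot}\iff\exists j_0\ \forall j\ge j_0\ \ \neg A(e,j),\tag{5.1}$$
so $\mathrm{Tot}\in\Sigma_2^0$, which is false. Assertion 2 now follows from Lemma 3.2 and (3.1). Theorem 1.3 is proved.

## 6 Two Lemmata on Vector Fields

Let $Y$ be a vector field and $D$ a function. We say that an orbit of $Y$ *survives* if it is defined for all $t\ge0$ and $\inf_{t\ge0}D>0$ along it.

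The first lemma converts long survival into slow attraction by means of a ratchet. An angle tied to the logarithm of the radius prevents the radius from growing much. It lets the radius fall past the next barrier only when $D$ is small.

Let $Y$ be a homogeneous polynomial field of odd degree $k$ on $R^{n_1}$ with $\langle w,Y(w)\rangle=0$. Let $D$ be a homogeneous polynomial of degree $2d\ge2$. Assume that $l=d+3-(k-1)/2\ge0$ and that $|\nabla D\cdot Y|\le1$ on the unit sphere. For $w\in R^{n_1}$ and a complex variable $z$ put
$$R=|w|^2+|z|^2,\qquad g=R^{d+2}-D(w)(\operatorname{Re}z)^2,$$
and consider the system
$$\dot w=-gw+10^{-4}R^lY(w),\qquad\dot z=(-1+i)gz.\tag{6.1}$$

**Lemma 6.1** *The following assertions hold.*

1. *Every solution of (6.1) satisfies $R(t)\le e^{2\pi}R(s)$ for $t\ge s$.*
2. *If no orbit of $Y$ on the unit sphere survives, the origin is globally asymptotically stable.*
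3. *Let $0<\eta\le1$, $N\le\infty$ and $\gamma_d=2^{-d-1}e^{-2\pi}$. Suppose that $D\ge\eta$ for $0\le t\le N$ along some orbit on the unit sphere. Then for each $R_0\in(0,\gamma_d\eta]$ there is a solution with $R(0)=R_0$ and $R(t)\ge R_0$ for $0\le t\le N$.*

*Proof* Consider a nonzero solution. We have $\dot R=-2gR$, and the ratios $|w|^2/R$ and $|z|^2/R$ are constant. If $w=0$ or $z=0$, then $g=R^{d+2}$ and $R$ decreases to zero.

Otherwise put $\omega=w/|w|$ and $\psi=\arg z$. There are constants $\mu,\nu\in(0,1]$, with $\mu=|w|^{2d}|z|^2/R^{d+1}$, such that
$$g=R^{d+1}\big(R-\mu D(\omega)\cos^2\psi\big),\qquad \dot\omega=10^{-4}\nu R^{d+3}Y(\omega).$$
Moreover $\psi+\frac12\log R$ is constant. The levels of $R$ at which $\cos\psi=0$ thus form a geometric progression with ratio $e^{2\pi}$. At each of them $\dot R<0$, so none can be crossed upwards. This proves assertion 1, and with it stability and forward completeness.

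For assertion 2 it suffices to exclude $\rho=\liminf_{t\to\infty}R>0$. In that case $\rho/2\le R\le2e^{2\pi}\rho$ for large $t$, and $\omega$ traverses a whole forward orbit of $Y$. Hence $D(\omega)\le\rho/8$ at some arbitrarily late time.

From that time on, as long as $D(\omega)\le\rho/4$, we have $\dot R\le-R^{d+3}$. Therefore $D(\omega)+10^{-4}R$ does not increase, and
$$D(\omega)\le\rho/8+2\cdot10^{-4}e^{2\pi}\rho<\rho/4.$$
So $\dot R\le-R^{d+3}$ forever, which contradicts $\rho>0$.

For assertion 3, start on the given orbit with $|w|=|z|$, $R=R_0$ and $z$ real. Then $\mu=2^{-d-1}$, and $R\le1$ by assertion 1. Hence $D(\omega(t))\ge\eta$ for $t\le N$. Whenever $R=R_0$ during this time, we have $\cos^2\psi=1$ and $g<0$. This level cannot be crossed downwards. Lemma 6.1 is proved.

The second lemma simulates a machine by a polynomial field in a bounded region. The alternating update of two control variables is due to Branicky [6], and robust polynomial simulations with unbounded variables are given in [9]. In a bounded region, an error in a stack coordinate would destroy its deep digits. We avoid such errors by performing the memory operations through the monodromy of a linear equation, which depends only on the homotopy class of a path.

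**Lemma 6.2** *There is a natural number $n_2$ with the following property. From $e$ one can compute a polynomial field $Y_0$ and a polynomial $D_0$ on $R^{n_2}$, both with rational coefficients, such that $\{D_0>0\}$ is bounded and some orbit survives if and only if $e\notin\mathrm{Tot}$.*

*Proof* In the machine of Lemma 3.4 replace the addition of $e$ by $e$ additions of $1$. Number the locations by integers and the edges by $E=1,\dots,M$.

*Step 1. Exact memory.* Give each stack and each counter two complex variables $z_j,y_j$, related by
$$\dot y_j=\Big(\frac{iy_j}{z_j}+\frac{\sigma_j}{z_j-2}\Big)\dot z_j,\tag{6.2}$$
where $\sigma_j=1$ for a stack and $\sigma_j=0$ for a counter. We use loops based at $z_j=1$ and composed of the unit circles about the poles $0$ and $2$. Put $\lambda=e^{-2\pi}$.

For a counter, the positive circle about $0$ multiplies $y_j$ by $\lambda$. We encode the value $k$ by $\lambda^k$.

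For a stack, this circle acts by an affine map $A_0(y)=\lambda y+b$. The circle about $2$ acts by a translation $b'\ne0$, because $d(yz^{-i})=z^{-i}(z-2)^{-1}dz$ has a nonzero residue there. Put $A_1=A_0+b'$. Since $\lambda<1/2$, the attractor $\mathcal C$ of these two contractions has disjoint parts $A_0\mathcal C$ and $A_1\mathcal C$. We encode a word $d_1d_2\dots$ by $\lim_kA_{d_1}\cdots A_{d_k}(0)$. Pushing $d$ is then $A_d$, and popping it is $A_d^{-1}$.

Thus each edge $E$ is performed by $C^1$ loops $\gamma_{E,j}(\theta)$, $0\le\theta\le2\pi$, at distance at least $1$ from the poles. We take them equal to $1$ outside the middle third of the interval.

When $|z_j-1|\le1/4$, let $\hat y_j$ be the result of transporting $y_j$ by (6.2) along the segment from $z_j$ to $1$. On bounded sets $|y_j-\hat y_j|\le C|z_j-1|$. By homotopy invariance, if $z_j(\theta)$ stays within $1/4$ of $\gamma_{E,j}(\theta)$ for all $j$, then $\hat y$ undergoes the operation of $E$ exactly.

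*Step 2. Approximate control.* Let $\Lambda_E$ be the closure of the set of codes $(p,y)$ of configurations in which $E$ is enabled, where $p$ is the location. These sets are compact and pairwise disjoint. Fix $\eta\in(0,1/100)$ so that their closed $\eta$-neighborhoods are disjoint, and so are those of $A_0\mathcal C$ and $A_1\mathcal C$. Set
$$\Delta=\operatorname{dist}\Big((p,y),\bigcup_E\Lambda_E\Big)+\max_j|z_j-1|.$$
Choose $\eta_1\in(0,\eta)$ such that $\Delta\le\eta_1$ places both $(p,y)$ and $(p,\hat y)$ within $\eta/2$ of the same $\Lambda_E$.

Choose continuous functions as follows.

- $\Pi(p,y)\in[1,M]$ equals $E$ on the $\eta$-neighborhood of $\Lambda_E$.
- For $|q-E|\le1/4$, the value $\Theta(q)$ is the terminal location of $E$, and $\Gamma_j(\theta,q)=\gamma_{E,j}'(\theta)$. Outside the middle third, $\Gamma_j=0$ for all $q$.
- $b_1,b_3\ge0$ have integral $1$ and are supported inside the first and the last third, respectively.

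Introduce a complex clock with $\dot\zeta=i\zeta$ and $\theta=\arg\zeta$. Supplement (6.2) by
$$\begin{aligned}\dot q&=Kb_1(\theta)(\Pi(p,y)-q),\\ \dot z_j&=\Gamma_j(\theta,q)+Kb_3(\theta)(1-z_j),\\ \dot p&=Kb_3(\theta)(\Theta(q)-p).\end{aligned}\tag{6.3}$$
We allow errors of size at most $\beta$ in the right-hand sides of (6.3), but keep (6.2) exact.

Suppose that at $\theta=0$ we have $\Delta\le\eta_1$, $|q|\le M+2$ and $1/2\le|\zeta|\le2$. Let $E$ be the corresponding edge. Take $K$ large and $\beta$ small. During the first third, $p,z,y$ change by $O(\beta)$. Hence $\Pi=E$, and $q$ comes within $O(e^{-K}+\beta)$ of $E$, where it remains for the rest of the period. During the middle third, $z_j$ follows its loop within $\eta_1+O(\beta)$. During the last third, $z_j$ contracts to $1$ and $p$ contracts to the terminal location of $E$, both up to $O(e^{-K}+\beta)$.

Consequently $\hat y$ undergoes exactly the operation of $E$. Throughout the period the norm of the full state $x$ is bounded by a constant $C_2$ independent of $K$ and $\beta$.

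Fix $K$ and $\beta$ so that at the end of the period $\Delta\le\eta_1/4$, provided that the terminal location and the new $\hat y$ encode a configuration with an enabled edge. Replace the right-hand sides of (6.3) by rational polynomials approximating them within $\beta$ on the set $|x|\le C_2+1$, $1/2\le|\zeta|\le2$.

*Step 3. The function $D_0$.* Let $W$ be the bounded open set on which
$$\tfrac12<|\zeta|<2,\quad|q|<M+2,\quad|x|<C_2+1,\quad\operatorname{dist}(z_j,\{0,2\})>\tfrac12\ \text{ for all }j,$$
and on which either $\theta\not\equiv0$ or $\Delta<\eta_1$.

Start from the exact code of an infinite execution, with $\zeta=q=z_j=1$. By Step 2, $\Delta\le\eta_1/4$ whenever $\theta\equiv0$. The speed is bounded, so there is $\theta_0>0$ such that $\Delta\le\eta_1/2$ whenever $|\theta|\le\theta_0$ modulo $2\pi$. All such orbits lie in the compact set $W_0\subset W$ on which
$$|\zeta|=1,\quad|q|\le M+1,\quad|x|\le C_2,\quad\operatorname{dist}(z_j,\{0,2\})\ge\tfrac34\ \text{ for all }j,$$
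and on which either $|\theta|\ge\theta_0$ or $\Delta\le\eta_1/2$.

Take a rational polynomial $D_1$ which is positive on $W_0$ and negative outside $W$. It is obtained by approximation on a large ball, followed by subtraction of a high even power of a suitable multiple of $|x|$. Put
$$D_0=D_1\prod_{\text{counters}}|y_j|^2.$$
Finally, multiply the vector field by $\prod_j|z_j|^2|z_j-2|^2$. The resulting field $Y_0$ is polynomial, and on $W$ this change of time is bounded above and below.

*Step 4. Verification.* A bounded run gives an orbit in $W_0$ whose counter variables stay away from zero. This orbit survives.

Conversely, a surviving orbit stays in $W$. By Step 2 it determines an infinite path of edges in the graph. Along this path $\hat y$ is transformed exactly, and before each edge $E$ the pair $(p,\hat y)$ lies within $\eta$ of $\Lambda_E$.

A pop which cancels a push of $d$ finds its stack variable within $\eta$ of $A_d\mathcal C$, so it carries the digit $d$. For a counter put
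$$k=\lfloor\log|\hat y_j|/\log\lambda+1/2\rfloor.$$
This integer is nonnegative since $|\hat y_j|\le1+\eta$, and it is bounded since $\inf D_0>0$. It changes correctly under additions and subtractions, and it is zero at every zero test. We have obtained a bounded run.

All the sets and functions used are given with computable bounds and moduli of continuity, and polynomial approximation is effective for such data. The dimension depends only on the number of stacks and counters. Lemma 6.2 is proved.

## 7 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1* Let $w=(w_1,w_2)$ be a pair of complex variables and let $\alpha\in(0,1)$. In (6.1) take
$$Y(w)=(iw_1,i\alpha w_2),\qquad D(w)=(\operatorname{Im}w_1)^2+(\operatorname{Im}w_2)^2.$$
Here $k=d=1$, so the field has degree nine on $R^6$. For irrational $\alpha$, the two arguments approach zero simultaneously along a sequence of times. Thus no orbit survives, and the origin is globally asymptotically stable.

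Suppose that $1\le P\le q$ and $|\alpha-P/q|\le1/(4qN)$. Consider the orbit with $|w_1|=|w_2|=2^{-1/2}$ and arguments $\theta_1=t$, $\theta_2=\pi/(2q)+\alpha t$. For $t\le N$ the number $q\theta_2-P\theta_1$ is within $1/4$ of $\pi/2$. Hence
$$\tfrac12\le|\sin(q\theta_2-P\theta_1)|\le q\big(|\sin\theta_1|+|\sin\theta_2|\big),$$
and so $D\ge1/(16q^2)$. By Lemma 6.1, for every $r\le\sqrt{\gamma_1}/(4q)$ some solution starts at distance $r$ from the origin and remains at distance between $r$ and $e^\pi r$ until time $N$.

Apply Lemma 3.3 with
$$G(Q)=\big\lceil(8Q/\sqrt{\gamma_1})^3F(8Q/\sqrt{\gamma_1})\big\rceil,$$
and let $f$ be the product of the fields for $\alpha_0$ and $\alpha_1$. Assertion 1 holds. For every small $r$, taking $Q=\sqrt{\gamma_1}/(4r)$ gives a solution as above with $N\ge(2/r)^3F(2/r)$. With $r=\epsilon$ this is assertion 2.

Global asymptotic stability implies uniform attraction of compact sets. Hence the only two-sided orbit of $\varphi$ in $X$ is zero. With $r=2\epsilon$, the values of the above solution at integer times form a null program in $X$ satisfying (3.1). Lemma 3.2 gives assertion 3. Theorem 2.1 is proved.

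*Proof of Theorem 2.2* Take $Y_0$ and $D_0$ from Lemma 6.2. Choose an odd $k_0>\deg Y_0$ and an integer $d\ge k_0$ with $2d>\deg D_0$. For $w=(w_0,w')\in R^1\times R^{n_2}$ define the homogeneous polynomial maps
$$V(w)=\big(0,\,w_0^{k_0}Y_0(w'/w_0)\big),\qquad Y(w)=|w|^2V(w)-\langle w,V(w)\rangle w,$$
$$D(w)=w_0^{2d}D_0(w'/w_0).$$

The field $Y$ is tangent to spheres, and $D=0$ where $w_0=0$. On the rest of the unit sphere, the coordinate $\xi=w'/w_0$ satisfies $\dot\xi=w_0^{k_0-1}Y_0(\xi)$. Since $k_0-1$ is even and $\{D_0>0\}$ is bounded, an orbit of $Y$ survives if and only if an orbit of $Y_0$ does. By Lemma 6.2 this happens exactly when $e\notin\mathrm{Tot}$.

Multiply $Y$ by a small positive rational number to ensure $|\nabla D\cdot Y|\le1$ on the unit sphere, and let $f_e$ be the field (6.1). Assertion 1 follows from Lemma 6.1, whose last part is used with $N=\infty$ and arbitrarily small $R_0$.

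Let $A(e,j)$ now be the statement that some solution has $|x(0)|<1$ and $|x(t)|>1/j$ on $[0,F(j)]$. It is semidecidable. Indeed, rational initial points suffice, and solutions can be computed to any accuracy because of the bound in Lemma 6.1. If $e\notin\mathrm{Tot}$, the statement holds for all large $j$. If assertion 2 were false, (5.1) would hold and would again give $\mathrm{Tot}\in\Sigma_2^0$. This contradiction proves Theorem 2.2.
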